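\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ps}{\mathbf P_\sigma}
\newcommand{\Qn}{\mathbf Q_n}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\ET}{\E_{\cT}}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title[Linear random energy under dependent thinning]{Decorated REM universality for linear random energy\\ under dependent thinning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
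Consider the Hamiltonian $H_n(h,\sigma)=\sum_{i\le n}h_i(\sigma_i-m)$, with Ising spins and i.i.d.\ fields whose law has a continuous component and satisfies mild regularity conditions. Concetti and Franchini showed that its top energy levels have the statistics of the Random Energy Model (REM) when exponentially many configurations are retained by independent coin tosses. We ask what remains when the tosses are arbitrarily dependent. We require only that the selection be independent of the fields, and that no configuration be retained with a larger probability than before. We prove that every subsequential limit of the centered levels is a mixture of decorated Poisson processes. The intensity is that of the REM times a random factor, which may vanish. Two extremal configurations have an overlap close either to $1$ or to one explicit constant. If the ground state energy stays within $O(1)$ of the centering, the low-temperature Gibbs measure has one step of replica symmetry breaking, with Poisson--Dirichlet weights for the pure states. For $m=0$ and symmetric fields, the results cover every deterministic set of at most the same size. The proof continues the cavity equation analytically to infinite fields.
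\end{abstract}
\maketitle

\section*{Introduction}

In Derrida's Random Energy Model (REM) \cite{Derrida} the energies are independent, the extreme levels form a Poisson process with exponential intensity, and the low-temperature Gibbs weights have a Poisson--Dirichlet law. REM universality is the appearance of such statistics in correlated systems. It was first proved in exponentially small energy windows \cite{Borgs,BovierK}. It was then proved for random samples of subexponentially many levels \cite{Arous}, and for a linear Hamiltonian with an added REM term \cite{ArguinKistler}. For the purely linear Hamiltonian, Concetti and Franchini \cite{CF26,CFletter} reached samples of exponential size. In the last three settings the Poisson law rests on independent variables attached to the configurations: one coin toss for each, or one REM energy for each.

Here we remove this independence and make no assumption on pairs of retained configurations. It turns out that the linear Hamiltonian produces the REM structure by itself. At the energy scale of \cite{CFletter}, dependence can change the density of the levels by a random factor, and it can surround each level by a cluster of almost identical configurations. It can do nothing else.

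In spin-glass language, the overlaps at this scale are forced to be those of a one-step replica-symmetry-breaking ($1$RSB) cascade. Results of this kind usually come from the Ghirlanda--Guerra identities \cite{PanUltra}, which are enforced by a perturbation of the Hamiltonian. Such a perturbation is not available when energies are resolved to order one, and we use none.

We keep the setting of \cite{CFletter}. Fix $m\in(-1,1)$ and $\rho\in(0,1)$, and let
\[
H_n(h,\sigma):=\sum_{i=1}^n h_i(\sigma_i-m),\qquad \sigma\in\{-1,1\}^n .
\]
The fields $h_i$ are i.i.d.\ and satisfy, throughout the paper, Assumption~1.1 of \cite{CF26}. That is, $\Prob(|h_1|<t)\le Ct$ for small $t$, the law of $h_1$ has an absolutely continuous part with density bounded below on some interval, and $\E|h_1|^3<\infty$. Let $\Ps$ be the product measure under which each spin has mean $m$, and put
\[
c:=\rho\bigl(\log2-\log(1+|m|)\bigr),\qquad \Qn(\sigma):=e^{nc}\,\Ps(\sigma).
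\]
Set $g(t):=\log\E_\sigma e^{t(\sigma_1-m)}$ and $G(t):=\E\, g(th_1)$. Let $\lambda>0$ solve $\lambda G'(\lambda)-G(\lambda)=c$; this is the parameter $\tilde\lambda$ of \cite{CFletter}. Let $A_n(h)$ be the centering of that paper, which we recall in the next section, and write $X_n(\sigma):=H_n(h,\sigma)-A_n(h)$.

A sequence of random sets $\cG_n\subset\{-1,1\}^n$ is an \emph{admissible thinning} if $\cG_n$ is independent of $h$ and
\begin{equation}\label{eq:adm}
\Prob(\sigma\in\cG_n)\le\Qn(\sigma)\qquad\text{for every }\sigma .
\end{equation}
The thinning of \cite{CFletter} is $\{\sigma:U_\sigma<\Qn(\sigma)\}$, with independent uniform variables $U_\sigma$. It remains admissible for any joint law of these uniform variables. We study
\[
\mathbf H_n:=\sum_{\sigma\in\cG_n}\delta_{X_n(\sigma)},\qquad
E_n:=\max_{\sigma\in\cG_n}X_n(\sigma),\qquad
R(\sigma,\sigma'):=\frac1n\sum_{i=1}^n\sigma_i\sigma_i',
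\]
with $\max\emptyset=-\infty$. For the independent thinning, $\mathbf H_n$ converges to the Poisson process with intensity $e^{-\lambda x}dx$ \cite{CF26}.

To describe the general limit, call a \emph{decoration} a locally finite multiset $D\subset(-\infty,0]$ that contains $0$. Let $W\ge0$ be a random number and $\nu$ a random probability measure on decorations. Let $(\bar h_i)_{i\ge1}$ be a copy of $h$ independent of $(W,\nu)$. Given $(W,\nu,\bar h)$, take the following objects, all independent:
\begin{itemize}
\item a Poisson process $(x_a)_a$ with intensity $We^{-\lambda x}dx$;
\item decorations $D_a$ with law $\nu$;
\item spins $s^a_i\in\{-1,1\}$ with mean $\tanh(\lambda\bar h_i+\artanh m)$.
\end{itemize}
In the finite system, let $i_1,\dots,i_k$ be distinct sites chosen uniformly at random, independently of $(h,\cG_n)$.

\begin{theorem}\label{thm:levels}
Let $(\cG_n)$ be an admissible thinning. Every subsequence has a further subsequence, and an associated pair $(W,\nu)$, such that for every $k\ge0$
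\begin{equation}\label{eq:main}
\sum_{\sigma\in\cG_n}\delta_{(X_n(\sigma),\,\sigma_{i_1},\dots,\sigma_{i_k})}
\ \xrightarrow{d}\
\sum_a\sum_{y\in D_a}\delta_{(x_a+y,\,s^a_1,\dots,s^a_k)}
\end{equation}
in the vague topology. Moreover,
\begin{equation}\label{eq:budget}
\E\Bigl[W\int\sum_{y\in D}e^{\lambda y}\,\nu(dD)\Bigr]\le1 .
\end{equation}
\end{theorem}

The case $k=0$ describes $\mathbf H_n$. The marks show that the configurations of one cluster agree at almost every site, and that two different clusters have overlap
\[
q:=\E\tanh^2(\lambda h_1+\artanh m)<1 .
\]

For $\beta>0$, let $G_n(\sigma)\propto e^{\beta H_n(h,\sigma)}$ be the Gibbs measure on $\cG_n$. Its limit does not depend on $(W,\nu)$, provided that the levels do not escape to $-\infty$.

\begin{theorem}\label{thm:gibbs}
Let $(\cG_n)$ be an admissible thinning such that $(E_n)$ is tight in $\R$, and let $\beta>\lambda$. Let $\sigma^1,\sigma^2,\dots$ be independent samples from $G_n$. Then, averaging over all the randomness,
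\[
\bigl(R(\sigma^\ell,\sigma^{\ell'})\bigr)_{\ell,\ell'\ge1}\ \xrightarrow{d}\
\bigl(q+(1-q)\mathbf 1_{\{a_\ell=a_{\ell'}\}}\bigr)_{\ell,\ell'\ge1},
\]
where $a_1,a_2,\dots$ are independent samples from random weights with law $\mathrm{PD}(\lambda/\beta,0)$. If in addition the retained configurations are at mutual Hamming distance at least $\delta n$, for a fixed $\delta>0$, then the ranked weights of $G_n$ converge in distribution to $\mathrm{PD}(\lambda/\beta,0)$.
\end{theorem}

The next statement needs no tightness.

\begin{corollary}\label{cor:ground}
\leavevmode
\begin{enumerate}
\item[(a)] The subsequential limit laws of $E_n$ on $[-\infty,\infty)$, over all admissible thinnings, are exactly those with distribution function
\[
x\mapsto\E\exp\bigl(-We^{-\lambda x}/\lambda\bigr),\qquad W\ge0,\quad\E W\le1 .
\]
\item[(b)] If an admissible thinning satisfies $\Prob(E_n\le x)\to\exp(-e^{-\lambda x}/\lambda)$ for a single $x\in\R$, then $\mathbf H_n$ converges to the Poisson process with intensity $e^{-\lambda x}dx$.
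\item[(c)] For every admissible thinning, every $x\in\R$ and every $\varepsilon>0$, the following holds with probability tending to one. Any two retained configurations with $X_n\ge x$ have an overlap within $\varepsilon$ of $\{q,1\}$.
\end{enumerate}
\end{corollary}

These results also apply to sets with no randomness at all. Suppose that $m=0$ and that $h_1$ is symmetric, and let $S_n\subset\{-1,1\}^n$ be any deterministic sets with $|S_n|\le e^{nc}$. Multiply the fields and all elements of $S_n$ coordinatewise by one uniformly random sign vector. This preserves energies, overlaps and $A_n$, and it turns $S_n$ into an admissible thinning. Hence all the conclusions above about energies, overlaps and Gibbs weights hold for $S_n$. By (a), no such set has a ground state energy above $A_n+O(1)$. So in this setting \emph{every set whose ground state energy is within a tight error of the best possible one has a $1$RSB Gibbs measure for $\beta>\lambda$}.

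Examples in the last section show that the random factor and the decorations both occur. They also show that tightness in Theorem~\ref{thm:gibbs} cannot be weakened to $E_n=o(n)$.

Our method belongs to the study of point processes that are invariant under a cavity step. Ruzmaikina and Aizenman \cite{RA} treated independent increments. Arguin and Aizenman \cite{AA} treated correlated increments, assuming finitely many overlap values and invariance under all powers of the overlap matrix. Neither hypothesis is available here. The link between decorated Poisson processes and stability under superposition is due to Brunet and Derrida \cite{BD}, Davydov, Molchanov and Zuyev \cite{DMZ}, and Maillard \cite{Maillard}; see \cite{SZ} for random shifts. Exchangeable arrays of cavity spins were used by Panchenko \cite{PanSpin}, and a continuous family of single-site perturbations by Barbier and Panchenko \cite{BP}. Our Poisson approximation is a version of the Chen--Stein bound for dissociated arrays \cite{BE}. Part (a) of the corollary implies that the independent thinning is extremal. Hoehner and Kur \cite{HK} proved an analogous extremality for $e^{o(\sqrt n)}$ antipodal spherical caps.

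The step that appears to be new is the following. The limit law of the levels does not depend on the value of the field at a given site. For Ising spins this statement is analytic in the field, so it extends to values that never occur, including $\pm\infty$. Very negative fields on many sites split the configurations into classes, labelled by the few up spins on those sites. Typical labels are disjoint, and exchangeability makes classes with disjoint labels conditionally independent.

\section*{The cavity kernel}

This section compares the system with the one obtained by switching off a few fields. Let
\[
K_n(h,B):=e^{nc}\,\Ps(X_n(\sigma)\in B).
\]
We take two facts from \cite{CF26,CFletter}. For almost every $h$,
\begin{align}
\lim_{n\to\infty}K_n(h,[x,\infty))&=e^{-\lambda x}/\lambda &&\text{for every }x\in\R,\label{eq:K1}\\
\lim_{M\to\infty}\limsup_{n\to\infty}\int_{-\infty}^{-M}e^{\beta x}K_n(h,dx)&=0 &&\text{for every }\beta>\lambda.\label{eq:K2}
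\end{align}
Apart from these, the proofs of the three main statements use only one property of the fields: the support of $h_1$ has an accumulation point.

By \eqref{eq:K1}, the centering differs by $o(1)$ from the quantile
\[
\inf\{a:\ e^{nc}\,\Ps(H_n>a)\le1/\lambda\}.
\]
A change of order $o(1)$ affects none of our statements, so we take $A_n$ to be this quantile. It is a symmetric function of $h_1,\dots,h_n$, and for $m=0$ it depends only on their absolute values.

Apply one uniformly random permutation of the sites to $h$ and to $\cG_n$. This preserves energies, overlaps, independence and \eqref{eq:adm}. We may therefore assume that the law of $\cG_n$ is permutation invariant and that $(i_1,\dots,i_k)=(1,\dots,k)$.

Our point processes live on $\R\times T$, where $T$ is a finite set of marks. A \emph{test function} is continuous, nonnegative and compactly supported. For $t>0$, let $t\circ\Xi$ be obtained from $\Xi$ by moving every point by $\lambda^{-1}\log t$, and set $0\circ\Xi:=0$. Define $f_t$ by $\langle f_t,\Xi\rangle=\langle f,t\circ\Xi\rangle$. We call $\Xi$ \emph{tame} if
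\[
\E\,\Xi(dx\times\{\tau\})\le e^{-\lambda x}dx\qquad\text{for every }\tau\in T.
\]
Tame laws form a weakly compact set. For a tame process and a test function $f$,
\begin{equation}\label{eq:tame}
\E\langle f,t\circ\Xi\rangle\le C_f\,t .
\end{equation}

For fixed $k\ge0$, define
\[
A_n^k:=A_{n-k}(h_{k+1},\dots,h_n)+\frac{kc}\lambda,\qquad
Y_n^k(\sigma):=\sum_{i>k}h_i(\sigma_i-m)-A_n^k-\frac1\lambda\log\Ps(\sigma_1,\dots,\sigma_k).
\]
By \eqref{eq:K1} for the shifted sequence of fields, almost surely
\begin{equation}\label{eq:cavtail}
e^{nc}\,\Ps\Bigl(\sum_{i>k}h_i(\sigma_i-m)\ge A_n^k+x\Bigr)\to\frac{e^{-\lambda x}}\lambda\qquad\text{for every }x.
\end{equation}
Summing over the first $k$ spins gives
\[
e^{nc}\,\Ps(H_n\ge A_n^k+x)\to\frac{e^{-\lambda x}}{\lambda}\prod_{i\le k}e^{g(\lambda h_i)}.
\]
Compare this with \eqref{eq:K1}. Since tails are monotone, $A_n-A_n^k\to\lambda^{-1}\sum_{i\le k}g(\lambda h_i)$ almost surely. Introduce the tilted law of one spin,
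\[
\pi_u(s):=\Ps(\sigma_1=s)\,e^{\lambda u(s-m)-g(\lambda u)},\qquad s=\pm1,
\]
whose mean is $\tanh(\lambda u+\artanh m)$. We have shown that
\begin{equation}\label{eq:cav}
X_n(\sigma)=Y_n^k(\sigma)+\frac1\lambda\sum_{i\le k}\log\pi_{h_i}(\sigma_i)+\varepsilon_n^k,
\end{equation}
where $\varepsilon_n^k$ does not depend on $\sigma$ and tends to zero almost surely.

The \emph{cavity process} is
\[
\Xi_n^k:=\sum_{\sigma\in\cG_n}\delta_{(Y_n^k(\sigma),\,\sigma_1,\dots,\sigma_k)} .
\]
It is independent of $h_1,\dots,h_k$, and $\Xi_n^0=\mathbf H_n$. By \eqref{eq:adm} and \eqref{eq:cavtail}, the conditional intensity of each of its $2^k$ components, given $h$, is bounded by a measure that converges vaguely to $e^{-\lambda x}dx$. Hence $(\Xi_n^k)_n$ is tight and its limit points are tame. By a diagonal argument we pass to a subsequence along which
\[
\Xi_n^k\xrightarrow{d}\Xi^k\qquad\text{for every }k .
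\]
This subsequence stays fixed until the end of the proof of Theorem~\ref{thm:levels}.

For $N\ge0$ and $I\subset[N]:=\{1,\dots,N\}$, consider the points of $\Xi^{k+N}$ whose mark $\tau$ satisfies $\{i\le N:\tau_{k+i}=1\}=I$. Erase their last $N$ marks, and call the resulting process $\Xi_I^{k,N}$. The law of the family $(\Xi_I^{k,N})_{I\subset[N]}$ is invariant under permutations of $[N]$. For $p\in[0,1]^N$ put
\[
w_I(p):=\prod_{i\in I}p_i\prod_{i\in[N]\setminus I}(1-p_i).
\]

\begin{lemma}\label{lem:cavity}
Let $P:=\{\pi_u(1):u\in\operatorname{supp}h_1\}$. For all $k,N\ge0$ and $p\in P^N$,
\begin{equation}\label{eq:split}
\sum_{I\subset[N]}w_I(p)\circ\Xi_I^{k,N}\ \eqd\ \Xi^k .
\end{equation}
\end{lemma}

\begin{proof}
Let $F$ and $\varphi$ be bounded and continuous. We compute the limit of
\[
\E\bigl[F(\Xi_n^k)\,\varphi(h_{k+1},\dots,h_{k+N})\bigr]
\]
in two ways. First, $\Xi_n^k$ is unchanged when the sites $k+1,\dots,n$ are permuted in both $h$ and $\cG_n$. So we may replace $\varphi$ by its average over all $N$-tuples of distinct sites in this range. This average tends to $\E\varphi$ in $L^2$, and the limit is $\E F(\Xi^k)\,\E\varphi$.

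Second, subtract \eqref{eq:cav} for $k$ from \eqref{eq:cav} for $k+N$. Since $\Xi_n^{k+N}$ is independent of $h_{k+1},\dots,h_{k+N}$, the limit is also
\[
\E\Bigl[F\Bigl(\sum_Iw_I(\bar p)\circ\Xi_I^{k,N}\Bigr)\varphi(\bar h_1,\dots,\bar h_N)\Bigr],\qquad \bar p_i:=\pi_{\bar h_i}(1),
\]
with $\bar h$ independent of $\Xi^{k+N}$. As $\varphi$ is arbitrary, the two sides of \eqref{eq:split} give the same mean to $F$ for almost every value of $\bar h$. By continuity they do so on the whole support.
\end{proof}

\section*{Continuation to infinite fields}

We now free the parameters $p_i$ from the law of the fields.

\begin{lemma}\label{lem:cont}
Identity \eqref{eq:split} holds for every $p\in[0,1]^N$.
\end{lemma}

\begin{proof}
For $\beta>\lambda$ and a mark $\tau$, put $Z_\beta^\tau(\Xi):=\int e^{\beta x}\,\Xi(dx\times\{\tau\})$. This is almost surely finite for a tame process: there are finitely many points with $x\ge0$, and the rest of the sum has finite mean. Also $Z^\tau_\beta(t\circ\Xi)=t^{\beta/\lambda}Z_\beta^\tau(\Xi)$.

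Choose finitely many $\beta_l>\lambda$, marks $\tau_l$ and numbers $b_l>0$, and let
\[
L(p):=\E\exp\Bigl(-\sum_l\sum_{I\subset[N]}b_l\,w_I(p)^{\beta_l/\lambda}\,Z_{\beta_l}^{\tau_l}\bigl(\Xi_I^{k,N}\bigr)\Bigr).
\]
The Laplace transform of a nonnegative random vector is real analytic on the open positive orthant. Hence $L$ is real analytic on $(0,1)^N$. By Lemma~\ref{lem:cavity}, on $P^N$ it equals the constant $\E\exp(-\sum_lb_lZ_{\beta_l}^{\tau_l}(\Xi^k))$. The set $P$ has an accumulation point in $(0,1)$. The identity theorem, applied to one coordinate at a time, shows that $L$ equals this constant on all of $(0,1)^N$.

Thus, for $p\in(0,1)^N$, the countable family $(Z_\beta^\tau)$ with rational $\beta>\lambda$ has the same law for the two sides of \eqref{eq:split}. This family determines the point measure, by uniqueness of Laplace transforms. An injective Borel map between standard Borel spaces has a Borel inverse on its range, so the two processes have the same law. Boundary values of $p$ follow by continuity, because $t\circ\Xi\to0$ in probability as $t\to0$, by \eqref{eq:tame}.
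\end{proof}

Fix $k$ and write $\Xi:=\Xi^k$. Let $N\to\infty$ along a subsequence for which the arrays $(\Xi_I^{k,N})_I$ converge in finite-dimensional distributions; this is possible because their entries are tame. The limit is an array $(\Xi_I)$ indexed by the finite subsets of $\N$. It is \emph{exchangeable}, meaning that its law is invariant under finite permutations of $\N$. Setting all but finitely many $p_i$ equal to zero in Lemma~\ref{lem:cont}, we obtain
\begin{equation}\label{eq:array}
\sum_{I\subset[N]}w_I(p)\circ\Xi_I\ \eqd\ \Xi\qquad\text{for all }N\ge1\text{ and }p\in[0,1]^N .
\end{equation}
In particular each $\Xi_I$ has the law of $\Xi$, as one sees by taking $p\in\{0,1\}^N$.

\section*{A Poisson structure for the cavity process}

The \emph{exponent} of the law $\cP$ of a point process is
\[
\Psi(f):=-\log\int e^{-\langle f,\xi\rangle}\,\cP(d\xi).
\]
We call $\cP$ \emph{stable} if $\Psi(f_t)=t\Psi(f)$ for all $t>0$ and all test functions $f$. Stable laws form a weakly closed set.

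\begin{proposition}\label{prop:stable}
Let $\Xi$ be tame, and let $(\Xi_I)$ be an exchangeable array satisfying \eqref{eq:array}. Then the law of $\Xi$ is $\E\cP$ for some random stable law $\cP$.
\end{proposition}

\begin{proof}
Let $\cT$ be the $\sigma$-field of permutation-invariant events of the array, and let $\ET$ denote conditional expectation. Given $\cT$, the array is exchangeable. It is also \emph{dissociated}: for disjoint finite sets $B$ and $B'$, the subarrays $(\Xi_I)_{I\subset B}$ and $(\Xi_I)_{I\subset B'}$ are conditionally independent. This is standard \cite[Chapter~7]{Kallenberg}. Indeed, by reverse martingale convergence, $\ET F$ is the limit of the averages of $F$ over the permutations of $[M]$. For bounded functions $F$ and $F'$ of the two subarrays, the average of $FF'$ differs from the product of the averages by $O(1/M)$.

\smallskip
\emph{Step 1: small pieces.} Fix a test function $f$ and let
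\[
a(t):=1-\E e^{-\langle f,t\circ\Xi\rangle}.
\]
By \eqref{eq:tame}, $a(t)\le C_ft$. By \eqref{eq:array} with $N=1$, the process $(t+t')\circ\Xi$ has the law of $t\circ\Xi_{\{1\}}+t'\circ\Xi_\emptyset$. Hence $a(t+t')\le a(t)+a(t')$. Writing $u$ as a multiple of $t$ plus a remainder gives $a(u)\le(u/t)a(t)+C_ft$. Therefore
\begin{equation}\label{eq:abar}
\bar a:=\sup_{t>0}\frac{a(t)}t=\lim_{t\downarrow0}\frac{a(t)}t<\infty .
\end{equation}

\smallskip
\emph{Step 2: choice of the fields.} Let $\theta$ and $j$ be positive integers, and set $N:=3j$ and $\epsilon:=\theta/j$. Divide $[N]$ into three groups of size $j$, and choose $p_i/(1-p_i)$ equal to $\epsilon$, $2\epsilon$ and $3\epsilon$ on the respective groups. Then
\[
\sum_ip_i\le6\theta,\qquad\max_ip_i\le3\theta/j,\qquad w_\emptyset\le(1+\epsilon)^{-j}\le\frac1{1+\theta}.
\]
From now on $I$ and $J$ range over the nonempty subsets of $[N]$. Put
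\[
V_I:=1-e^{-\langle f,\,w_I\circ\Xi_I\rangle}\in[0,1],\qquad
\Psi_{\theta,j}(f):=\sum_I\ET V_I .
\]
Note that $\E V_I=a(w_I)\le\bar aw_I$. Removing the empty set from \eqref{eq:array} gives
\begin{equation}\label{eq:drop}
\Bigl|\E e^{-\langle f,\Xi\rangle}-\E\prod_I(1-V_I)\Bigr|\le\frac{\bar a}{1+\theta}.
\end{equation}

\smallskip
\emph{Step 3: Poisson approximation.} We claim that, for fixed $\theta$,
\begin{equation}\label{eq:poisson}
\lim_{j\to\infty}\E\Bigl|\ET\prod_I(1-V_I)-e^{-\Psi_{\theta,j}(f)}\Bigr|=0 .
\end{equation}
For $s\in[0,1]$ let $\phi(s):=\ET\prod_I(1-sV_I)$, so that
\[
-\phi'(s)=\sum_I\ET\Bigl[V_I\prod_{J\ne I}(1-sV_J)\Bigr].
\]
In the term indexed by $I$, delete the factors with $J\cap I\ne\emptyset$. The remaining product is conditionally independent of $V_I$, so the expectation factorizes. Then restore all the missing factors in the expectation of the product, which becomes $\phi(s)$. Summed over $I$, the errors in these two operations are at most
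\[
e_1:=\sum_{i\le N}\ET\sum_{I\ni i}V_I\Bigl(1-\prod_{J\ni i,\ J\ne I}(1-V_J)\Bigr)
\qquad\text{and}\qquad
e_2:=\sum_{i\le N}\Lambda_i^2,
\]
where $\Lambda_i:=\sum_{I\ni i}\ET V_I$. Thus $|\phi'+\Psi_{\theta,j}(f)\,\phi|\le e_1+e_2$. Since $\phi(0)=1$, it follows that
\[
\bigl|\phi(1)-e^{-\Psi_{\theta,j}(f)}\bigr|\le e_1+e_2 .
\]

To bound $e_1$, we use the following inequality for finitely many numbers $v_r\in[0,1]$:
\[
\sum_rv_r\Bigl(1-\prod_{r'\ne r}(1-v_{r'})\Bigr)\le2\Bigl(\sum_rv_r-1+\prod_r(1-v_r)\Bigr).
\]
It is the expectation of $B\mathbf 1_{\{B\ge2\}}\le2(B-1)_+$, where $B$ is a sum of independent Bernoulli variables with means $v_r$. Apply it to $(V_I)_{I\ni i}$. We have $\sum_{I\ni i}\E V_I\le\bar ap_i$. Moreover, \eqref{eq:array} with the $i$th parameter replaced by $1$ shows that
\[
\sum_{I\ni i}w_I(p)\circ\Xi_I\ \eqd\ p_i\circ\Xi .
\]
Hence $\E\prod_{I\ni i}(1-V_I)=1-a(p_i)$, and
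\[
\E e_1\le2\sum_{i\le N}\bigl(\bar ap_i-a(p_i)\bigr)\le12\,\theta\sup_{0<t\le3\theta/j}\Bigl(\bar a-\frac{a(t)}t\Bigr).
\]
By \eqref{eq:abar}, this tends to zero as $j\to\infty$.

By conditional exchangeability, $\Lambda_i$ is constant on each of the three groups. So $e_2\le j^{-1}(\sum_i\Lambda_i)^2$, while $\E\sum_i\Lambda_i\le6\theta\bar a$. Thus $e_2\to0$ in probability. The absolute value in \eqref{eq:poisson} is bounded by $1$, so the claim follows.

\smallskip
\emph{Step 4: scaling.} We claim that, as $\theta\to\infty$ with $j\ge\theta^2$,
\begin{equation}\label{eq:scaling}
\E\bigl|\Psi_{\theta,j}(f_b)-b\,\Psi_{\theta,j}(f)\bigr|\to0\qquad\text{for }b=2,3 .
\end{equation}
Set $\psi_0:=0$ and, for $d\ge1$,
\[
\psi_d(t):=t^{-1}\,\ET\bigl[1-e^{-\langle f,\,t\circ\Xi_{[d]}\rangle}\bigr].
\]
Then $\psi_d(t)\ge0$ and $\E\psi_d(t)\le\bar a$. Let $\mathbf I$ be an auxiliary random set that contains each $i$ independently with probability $p_i$. Conditional exchangeability gives
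\[
\Psi_{\theta,j}(f)=\E_{\mathbf I}\,\psi_{|\mathbf I|}(w_{\mathbf I}),\qquad
\Psi_{\theta,j}(f_b)=b\,\E_{\mathbf I}\,\psi_{|\mathbf I|}(b\,w_{\mathbf I}).
\]
So the left side of \eqref{eq:scaling} is at most $2b\bar a$ times the total variation distance between the laws of $(|\mathbf I|,w_{\mathbf I})$ and $(|\mathbf I|,b\,w_{\mathbf I})$.

Let $N_1,N_2,N_3$ be the numbers of elements of $\mathbf I$ in the three groups. Then
\[
|\mathbf I|=N_1+N_2+N_3,\qquad w_{\mathbf I}=w_\emptyset\,\epsilon^{|\mathbf I|}\,2^{N_2}3^{N_3}.
\]
Multiplying $w_{\mathbf I}$ by $b$ at fixed $|\mathbf I|$ amounts to replacing $(N_1,N_b)$ by $(N_1-1,N_b+1)$. The three counts are independent binomial variables with diverging variances. Shifting such a variable by one changes its law by $o(1)$ in total variation. This proves \eqref{eq:scaling}.

\smallskip
\emph{Step 5: the limit.} Given $\cT$, take for each $I$ a Poisson$(1)$ number of copies of $w_I\circ\Xi_I$ drawn from its conditional law, all independently, and superpose them. Let $\cP_{\theta,j}$ be the conditional law of the result. Its exponent is $\Psi_{\theta,j}$. The averaged law $\E\cP_{\theta,j}$ is tame, because $\sum_Iw_I\le1$. Hence the random probability measures $\cP_{\theta,j}$ form a tight family.

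Fix a countable set $\mathcal F$ of test functions such that every test function is a uniform limit of elements of $\mathcal F$ with a common compact support. Choose $j(\theta)\ge\theta^2$ so large that the expectation in \eqref{eq:poisson} is at most $1/\theta$ for the first $\theta$ elements of $\mathcal F$. Let $\cP$ be a limit in distribution of $\cP_{\theta,j(\theta)}$ along a subsequence, and let $\Psi$ be its exponent.

By \eqref{eq:drop} and \eqref{eq:poisson}, $\E e^{-\Psi(f)}=\E e^{-\langle f,\Xi\rangle}$ for $f\in\mathcal F$. So $\E\cP$ is the law of $\Xi$. By \eqref{eq:scaling}, almost surely $\Psi(f_b)=b\Psi(f)$ for $b=2,3$ and all $f\in\mathcal F$, hence for all test functions. The multiplicative group generated by $2$ and $3$ is dense in $(0,\infty)$, and $t\mapsto\Psi(f_t)$ is continuous. Therefore $\cP$ is almost surely stable.
\end{proof}

\section*{Decorated REM universality of the levels}

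We now complete the proof of Theorem~\ref{thm:levels}. A stable law is infinitely divisible, since $\Psi(f)=M\Psi(f_{1/M})$ for every integer $M\ge1$. It therefore has a unique L\'evy measure $Q$ on nonzero point measures, with
\begin{equation}\label{eq:levy}
\Psi(f)=\int\bigl(1-e^{-\langle f,C\rangle}\bigr)\,Q(dC).
\end{equation}
The process is the sum of the atoms of a Poisson process with intensity $Q$ \cite[Section~10.2]{DVJ}.

\begin{lemma}\label{lem:iid}
There is a random stable law $\cP_*$ of a point process on $\R$ such that, for every $k$, the $2^k$ components of $\Xi^k$ have joint law $\E\bigl[\cP_*^{\otimes2^k}\bigr]$.
\end{lemma}

\begin{proof}
Fix $k$. Apply Proposition~\ref{prop:stable} to $\Xi^k$, and let $\Psi$ and $Q$ be the exponent and the L\'evy measure of the resulting random stable law $\cP$. Let $\Psi_\tau$ be the exponent of the component with mark $\tau$. We identify a mark $\tau\in\{-1,1\}^k$ with the set of its coordinates equal to $1$.

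For a test function $f$ on $\R$ and $p\in[0,1]^k$, put
\[
F^p(x,\tau):=f_{w_\tau(p)}(x),\qquad S(p):=\Psi(F^p).
\]
Use stability, and then Lemma~\ref{lem:cont} with no marks and $N=k$. This gives
\[
\E e^{-tS(p)}=\E e^{-\langle f_t,\,\Xi^0\rangle}\qquad\text{for every }t>0 .
\]
So the law of $S(p)$ does not depend on $p$. Its mean is finite, by Jensen's inequality and tameness.

At the vertices of the cube, $S(p)$ takes the values $\Psi_\tau(f)$. At the center $p^*=(\frac12,\dots,\frac12)$, formula \eqref{eq:levy} and stability give
\begin{equation}\label{eq:subadd}
S(p^*)\le\sum_\tau\Psi_\tau(f_{2^{-k}})=2^{-k}\sum_\tau\Psi_\tau(f).
\end{equation}
Both sides have the same finite mean, so equality holds almost surely. This has two consequences.

First, for $Q$-almost every $C$, at most one component of $C$ has a positive integral against $f_{2^{-k}}$. Let $f$ run through a sequence of test functions whose positivity sets increase to $\R$. We find that $Q$ is carried by point measures with a single mark. Hence the components are independent under $\cP$.

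Second, the average $2^{-k}\sum_\tau\Psi_\tau(f)$ has the same law as each of its terms. Strict convexity of $e^{-x}$ forces the terms to be almost surely equal. Using countably many $f$, we conclude that the components have a common stable law $\cP^{(k)}$ under $\cP$.

Thus $\Xi^k$ has law $\E[(\cP^{(k)})^{\otimes2^k}]$. For $k'\le k$, Lemma~\ref{lem:cont} and stability show that $\Xi^{k'}$ has law $\E[(\cP^{(k)})^{\otimes2^{k'}}]$. In particular $\E\cP^{(k)}$ is the law of $\Xi^0$, so the sequence $(\cP^{(k)})_k$ is tight. Any of its limit points in distribution can serve as $\cP_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:levels}]
We identify $\cP_*$ as in \cite{DMZ,Maillard}. Let $Q$ be its L\'evy measure. Since $\E\cP_*$ is tame, almost surely $\int C([x,\infty))\,Q(dC)<\infty$ for every $x$. So $Q$-almost every $C$ has a largest point, and $Q(\max C>x)<\infty$.

Stability says that the image of $Q$ under $C\mapsto t\circ C$ is $tQ$. Hence, for each measurable set $B$ of decorations, $Q(\max C>x,\ C-\max C\in B)$ is proportional to $e^{-\lambda x}$. The image of $Q$ under $C\mapsto(\max C,\,C-\max C)$ is therefore a product $We^{-\lambda x}dx\otimes\nu$, with $W\ge0$ and $\nu$ a probability measure. In other words, $\cP_*$ is the law of $\sum_a\sum_{y\in D_a}\delta_{x_a+y}$. Its intensity is
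\[
\Bigl(W\int\sum_{y\in D}e^{\lambda y}\,\nu(dD)\Bigr)e^{-\lambda x}dx,
\]
so tameness gives \eqref{eq:budget}.

Let $\xi^\tau$ be the components of $\Xi^k$. By \eqref{eq:cav}, the left side of \eqref{eq:main} converges to the marked process whose component with mark $\tau$ is
\[
\Bigl(\prod_{i\le k}\pi_{\bar h_i}(\tau_i)\Bigr)\circ\xi^\tau,
\]
with $\bar h$ independent of $\Xi^k$. Given $(W,\nu,\bar h)$, Lemma~\ref{lem:iid} shows that these components are independent decorated Poisson processes. They have decoration law $\nu$ and intensities $W\prod_{i\le k}\pi_{\bar h_i}(\tau_i)\,e^{-\lambda x}dx$. By the marking theorem for Poisson processes, this is the right side of \eqref{eq:main}.
\end{proof}

No points escape to $+\infty$. Indeed, \eqref{eq:adm} and \eqref{eq:K1} give
\begin{equation}\label{eq:right}
\limsup_{n\to\infty}\Prob(E_n\ge M)\le e^{-\lambda M}/\lambda .
\end{equation}
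The limit process has no fixed atoms, so \eqref{eq:main} also holds for the finite point measures obtained by restricting to a half-line $[x,\infty)$. In particular, along the subsequence,
\begin{equation}\label{eq:max}
\Prob(E_n\le x)\to\E\exp\bigl(-We^{-\lambda x}/\lambda\bigr)\qquad\text{for every }x\in\R .
\end{equation}

\section*{A 1RSB structure for the pure states}

This section proves Theorem~\ref{thm:gibbs}. The claimed limit does not depend on the subsequence, so we may work along one given by Theorem~\ref{thm:levels}. Tightness of $(E_n)$ and \eqref{eq:max} imply that $W>0$ almost surely. Put $\alpha:=\lambda/\beta<1$.

For $\tau\in\{-1,1\}^k$ let
\[
Z_n^\tau:=\sum_{\sigma\in\cG_n:\ (\sigma_1,\dots,\sigma_k)=\tau}e^{\beta X_n(\sigma)} .
\]
The levels above $M$ are absent with high probability when $M$ is large, by \eqref{eq:right}. Given $h$, the levels below $-M$ contribute on average at most $\int_{-\infty}^{-M}e^{\beta x}K_n(h,dx)$, which is negligible by \eqref{eq:K2}. Truncating to $[-M,M]$ and applying Theorem~\ref{thm:levels}, we obtain, jointly in $\tau$,
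\[
Z_n^\tau\ \xrightarrow{d}\ \sum_{a:\ (s_1^a,\dots,s_k^a)=\tau}u_a,\qquad
u_a:=e^{\beta x_a}z(D_a),\qquad z(D):=\sum_{y\in D}e^{\beta y}.
\]

Since $\alpha<1$, we have $1\le z(D)^\alpha\le\sum_{y\in D}e^{\lambda y}$. By \eqref{eq:budget}, the number
\[
\kappa:=\frac W\lambda\int z(D)^\alpha\,\nu(dD)
\]
almost surely lies in $(0,\infty)$. Given $(W,\nu)$, the points $u_a$ form a Poisson process, and the mean number of them above $u$ is $\kappa u^{-\alpha}$. The normalized weights $v_a:=u_a/\sum_{a'}u_{a'}$, once ranked, thus have law $\mathrm{PD}(\alpha,0)$ for every value of $\kappa$ \cite[Proposition~10]{PitmanYor}. They are independent of the spins $s^a$. We conclude that the marginal of $G_n$ on the first $k$ sites converges in distribution to
\[
\sum_av_a\,\delta_{(s_1^a,\dots,s_k^a)} .
\]

Now fix $k$ pairs of replica indices $(\ell_r,\ell_r')$. By permutation invariance,
\[
\E\prod_{r\le k}R(\sigma^{\ell_r},\sigma^{\ell_r'})=\E\prod_{r\le k}\sigma_r^{\ell_r}\sigma_r^{\ell_r'}+O(k^2/n).
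\]
The expectation on the right is that of a polynomial in the marginal just studied. It converges to $\E\prod_{r\le k}s_r^{a_{\ell_r}}s_r^{a_{\ell_r'}}$, where the $a_\ell$ are sampled from $(v_a)$. Different sites are independent, and $\E\,s_r^as_r^{a'}=q+(1-q)\mathbf 1_{\{a=a'\}}$. The limit therefore equals
\[
\E\prod_{r\le k}\bigl(q+(1-q)\mathbf 1_{\{a_{\ell_r}=a_{\ell_r'}\}}\bigr).
\]
Overlaps are bounded, so convergence of all joint moments proves the first assertion.

Under the distance assumption, $\sigma^\ell=\sigma^{\ell'}$ if and only if $R(\sigma^\ell,\sigma^{\ell'})>1-\delta'$, where $\delta':=\min\{\delta,(1-q)/2\}$. So the probability of each pattern of coincidences among finitely many replicas converges to its Poisson--Dirichlet value. This gives the convergence of all joint moments of the power sums $\sum_\sigma G_n(\sigma)^r$, $r\ge2$. These power sums are continuous and separate points on the compact space of nonincreasing nonnegative sequences with sum at most one, taken with the product topology. The second assertion follows. \qed

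\section*{Ground state energy}

We prove Corollary~\ref{cor:ground} and then give two examples.

\begin{proof}[Proof of Corollary~\ref{cor:ground}]
(a) Every limit has the stated form by \eqref{eq:max}, and \eqref{eq:budget} gives $\E W\le1$. Conversely, let $W\ge0$ be independent of $h$, with $\E W\le1$. Given $W$, retain the configurations independently with probabilities $\min\{W,n\}\,\Qn(\sigma)$. These are uniformly $o(1)$, because $\max_\sigma\Qn(\sigma)$ is exponentially small. The thinning is admissible, and by \eqref{eq:K1}
\[
\Prob(E_n\le x\mid W,h)=\exp\bigl\{-(1+o(1))\min\{W,n\}\,K_n(h,(x,\infty))\bigr\}\to\exp\bigl(-We^{-\lambda x}/\lambda\bigr).
\]

(b) Consider any subsequential limit, and put $t:=e^{-\lambda x}/\lambda$. The hypothesis says that equality holds throughout
\[
\E e^{-tW}\ge e^{-t\E W}\ge e^{-t}.
\]
Hence $W=1$ almost surely. Then \eqref{eq:budget} forces every decoration to be the single point $0$.

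(c) Work along a subsequence given by Theorem~\ref{thm:levels}. Let $B_n$ be the number of retained configurations with $X_n\ge x$; the sequence $(B_n)$ is tight. Let $R_k$ denote the overlap computed on the $k$ random sites. Given $(h,\cG_n)$, Chebyshev's inequality bounds the probability that $|R-R_k|>\varepsilon/2$ for a given pair by $4/(k\varepsilon^2)$. So, for any $L$, the statement fails with probability at most
\[
\Prob(B_n>L)+\frac{4L^2}{k\varepsilon^2}+\Prob\bigl(\text{some pair above }x\text{ has }\operatorname{dist}(R_k,\{q,1\})>\varepsilon/2\bigr).
\]
The last term converges to the corresponding probability for the right side of \eqref{eq:main}. There, two points in one cluster have $R_k=1$. Two points in different clusters have $R_k\to q$ as $k\to\infty$, by the law of large numbers. Let $n$, then $k$, then $L$ tend to infinity.
\end{proof}

The proof of (a) shows that every factor $W$ with $\E W\le1$ occurs. Decorations occur too, and their law can be random. Take $m=0$. Select the vectors $(\sigma_2,\dots,\sigma_n)$ independently with probability $e^{nc}2^{-n}$, and retain both values of $\sigma_1$ for each selected vector. This thinning is admissible. By \eqref{eq:cavtail}, the selected cavity energies, centered by $A_n^1$, converge to a Poisson process with intensity $\frac12e^{-\lambda x}dx$. Each gives rise to two levels, and \eqref{eq:cav} yields
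\[
W=\frac{e^{\lambda|h_1|}}{2\cosh(\lambda h_1)},\qquad \nu=\delta_{\{0,\,-2|h_1|\}} .
\]
Here Theorem~\ref{thm:gibbs} applies, and each pure state consists of two configurations.

Finally, for even $n$, let $\cG_n$ be the product of two independent copies of the independent thinning, one on each half of the sites. This is admissible. Since $A_n/n$ converges to a constant \cite{CFletter}, we have $E_n/n\to0$ in probability. However, the Gibbs measure is a product of two measures to which Theorem~\ref{thm:gibbs} applies. So for $\beta>\lambda$ the limiting overlap of two replicas equals $(1+q)/2$ with probability $2\alpha(1-\alpha)>0$. Agreement with the REM ground state energy to leading order is therefore not enough. Product systems of this type are known to violate ultrametricity \cite{BK}.

\section*{Conclusion}

For the linear random Hamiltonian with regular fields, the REM structure at the top of the thinned spectrum does not depend on independence of the thinning. For any selection that ignores the fields and respects the one-point bound \eqref{eq:adm}, every limit of the centered levels is a mixture of decorated Poisson processes, possibly empty. When the ground state energy stays within $O(1)$ of the centering and $\beta>\lambda$, the pure states have weights $\mathrm{PD}(\lambda/\beta,0)$ and mutual overlap $q$, as for the independent thinning.

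Two questions are left open. We have determined all limit laws of the ground state energy, but not all decoration laws $\nu$ that can occur. Also, the analytic continuation needs an accumulation point in the support of the fields, so it does not cover fields with finitely many values.

\begin{thebibliography}{99}

\bibitem{AA} L.-P. Arguin and M. Aizenman, On the structure of quasi-stationary competing particle systems, \emph{Ann. Probab.} \textbf{37} (2009).

\bibitem{ArguinKistler} L.-P. Arguin and N. Kistler, Microcanonical analysis of the random energy model in a random magnetic field, \emph{J. Stat. Phys.} \textbf{157} (2014).

\bibitem{BP} J. Barbier and D. Panchenko, Strong replica symmetry in high-dimensional optimal Bayesian inference, \emph{Comm. Math. Phys.} \textbf{393} (2022).

\bibitem{BE} A. D. Barbour and G. K. Eagleson, Poisson convergence for dissociated statistics, \emph{J. Roy. Statist. Soc. Ser. B} \textbf{46} (1984).

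\bibitem{Arous} G. Ben Arous, V. Gayrard and A. Kuptsov, A new REM conjecture, in \emph{In and Out of Equilibrium 2}, Birkh\"auser, 2008; arXiv:math/0612373.

\bibitem{BK} E. Bolthausen and N. Kistler, On a nonhierarchical version of the generalized random energy model, II: Ultrametricity, \emph{Stochastic Process. Appl.} \textbf{119} (2009).

\bibitem{Borgs} C. Borgs, J. Chayes, S. Mertens and C. Nair, Proof of the local REM conjecture for number partitioning, I and II, \emph{Random Structures Algorithms} \textbf{34} (2009).

\bibitem{BovierK} A. Bovier and I. Kurkova, Local energy statistics in disordered systems: a proof of the local REM conjecture, \emph{Comm. Math. Phys.} \textbf{263} (2006).

\bibitem{BD} \'E. Brunet and B. Derrida, A branching random walk seen from the tip, \emph{J. Stat. Phys.} \textbf{143} (2011).

\bibitem{CF26} F. Concetti and S. Franchini, REM universality for linear random energy, arXiv:2604.06122.

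\bibitem{CFletter} F. Concetti and S. Franchini, REM universality and Poisson--Dirichlet Gibbs weights for linear random energy, arXiv:2606.07757.

\bibitem{DVJ} D. J. Daley and D. Vere-Jones, \emph{An Introduction to the Theory of Point Processes}, Vol.~II, 2nd ed., Springer, 2008.

\bibitem{DMZ} Yu. Davydov, I. Molchanov and S. Zuyev, Strictly stable distributions on convex cones, \emph{Electron. J. Probab.} \textbf{13} (2008).

\bibitem{Derrida} B. Derrida, Random-energy model: an exactly solvable model of disordered systems, \emph{Phys. Rev. B} \textbf{24} (1981).

\bibitem{HK} S. Hoehner and G. Kur, On the optimality of random partial sphere coverings in high dimensions, arXiv:2501.10607.

\bibitem{Kallenberg} O. Kallenberg, \emph{Probabilistic Symmetries and Invariance Principles}, Springer, 2005.

\bibitem{Maillard} P. Maillard, A note on stable point processes occurring in branching Brownian motion, \emph{Electron. Commun. Probab.} \textbf{18} (2013).

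\bibitem{PanSpin} D. Panchenko, Spin glass models from the point of view of spin distributions, \emph{Ann. Probab.} \textbf{41} (2013).

\bibitem{PanUltra} D. Panchenko, The Parisi ultrametricity conjecture, \emph{Ann. of Math.} \textbf{177} (2013).

\bibitem{PitmanYor} J. Pitman and M. Yor, The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator, \emph{Ann. Probab.} \textbf{25} (1997).

\bibitem{RA} A. Ruzmaikina and M. Aizenman, Characterization of invariant measures at the leading edge for competing particle systems, \emph{Ann. Probab.} \textbf{33} (2005).

\bibitem{SZ} E. Subag and O. Zeitouni, Freezing and decorated Poisson point processes, \emph{Comm. Math. Phys.} \textbf{337} (2015).

\end{thebibliography}

\end{document}
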